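# Policy Selection by Dissipative Saddle Flow Dynamics Is PSPACE-Complete at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained reinforcement learning (C-RL), dissipative saddle flow dynamics drive the policy iterate to an optimal policy without averaging. When several policies are optimal, the convergence theory does not say which one is reached. We show that predicting it is PSPACE-complete, even to constant accuracy. It is hard to locate the limiting occupancy measure within total variation distance 1/20. It is also hard to locate it within a constant fraction of the initial distance to the saddle set, whereas an error equal to that distance is achievable in polynomial time. These results hold although the dynamics never amplify a perturbation. The proof uses oscillations at separated time scales to make a small linear program evaluate an exponentially large decision tree. The hardness extends to the model-free stochastic algorithm and to the primal-dual hybrid gradient method.

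## I. Introduction

Constrained reinforcement learning (C-RL) seeks a policy that maximizes one cumulative reward subject to lower bounds on others. In occupancy measure space this is a linear program [1], on which plain primal-dual dynamics can oscillate forever. Zheng, You, and Mallada [2] remove the oscillation by coupling each variable to a virtual copy, following [3]. Later work analyzes this augmentation further [4], [5] and obtains last-iterate convergence in policy space [6]. Optimal policies need not be unique, however, and two of them can behave very differently. This paper asks whether one can predict, even roughly, which one the dynamics of [2] select.

Two lines of work bear on this question. The first is the theory of monotone flows [7]. The dynamics are nonexpansive, so if the nearest saddle point is at distance $d$ from the initial state, the limit lies within $d$ of that point. The second shows that particular algorithms are hard to predict. Examples are the simplex method and policy iteration [8]–[10], the Lemke–Howson algorithm [11], and online gradient descent [12]. The closest result is that of Fearnley and Savani [10]: finding the optimal policy returned by Dantzig's rule is PSPACE-complete.

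In a pivoting method, a tiny numerical difference can decide a large step. A nonexpansive flow has no such mechanism, because perturbing its state by $\delta$ moves its limit by at most $\delta$. A simulation that leaves its answer in an exponentially small coordinate therefore proves hardness only at exponential precision. Constant relative accuracy needs a different argument.

The key insight is that the oscillations do useful work before they are damped. A slow primal variable records the maximum of a fast signal, and a slow multiplier responds to its average. Alternating the two evaluates a game against nature [13], whose value is PSPACE-hard to approximate [14]. The use of nested scales is borrowed from reiterated homogenization [15] and chained Zeno interferometers [16].

Using this construction, we prove that the limit is PSPACE-hard to locate within $c_1d$, for an absolute constant $c_1>0$. The elementary error bound $d$ is thus optimal up to a constant among polynomial-time predictions, unless P = PSPACE. The hard instances have two actions, Slater margin $1/4$, and any fixed discount factor and damping parameter. We know of no earlier hardness result at constant relative accuracy for the limit of a nonexpansive method.

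*Notation:* For a closed convex set $\mathcal K$, we write $\Psi_{\mathcal K}$ for the nearest-point projection, $N_{\mathcal K}(u)$ for the normal cone, and $\Pi_{\mathcal K}[u,\cdot]$ for the projection onto the tangent cone at $u$. The Euclidean norm is $|\cdot|$. Input data are rational and written in binary.

## II. Problem Formulation

Consider finite state and action sets, transitions $P$, reward $r\in[0,1]$, constraint rewards $g^i\in[-1,1]$ with thresholds $h^i$ for $i\in[I]$, discount factor $\gamma$, and initial distribution $q$. The Lagrangian in occupancy measure space is

$$L(\lambda,\mu,v)=\langle\lambda,r\rangle+\sum_i\mu_i(\langle\lambda,g^i\rangle-h^i)+(1-\gamma)\langle q,v\rangle-\sum_a\lambda_a^T(\mathrm{Id}-\gamma P_a)v .$$

An occupancy measure determines the policy $\pi(a|s)=\lambda(s,a)/\sum_{a'}\lambda(s,a')$ at each visited state.

**Assumption 1 (Slater's condition).** Some policy satisfies every constraint with a given margin $\psi>0$.

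As in [2], the state $u=(\lambda,\mu,v)$ ranges over $\mathcal K=\Delta\times\mathcal U\times\mathcal V$, where $\Delta$ is the simplex and

$$\mathcal U=\{\mu\ge0:\|\mu\|_1\le2/\psi\},\qquad \mathcal V=\{v:\|v\|_\infty\le(1+2/\psi)/(1-\gamma)\}.$$

Put $F=(-\nabla_\lambda L,\nabla_\mu L,\nabla_vL)$, and let $\mathcal K^*$ be the set of saddle points. The dissipative saddle flow is

$$\dot u=\Pi_{\mathcal K}\Big[u,-F(u)-\tfrac1\rho(u-\hat u)\Big],\qquad \dot{\hat u}=\tfrac1\rho(u-\hat u). \tag{1}$$

The projection of $\hat u$ used in [2] is never active, so we omit it. An instance includes an initial policy with occupancy measure $\lambda^0$, and $u(0)=\hat u(0)=(\lambda^0,0,0)$. Write $U=(u,\hat u)$.

We use the following facts for any closed convex $\mathcal K$ and any affine $F$ with skew-symmetric linear part.

**Lemma 1** ([7, Thm. 3.1]). *From each point of $\mathcal K\times\mathcal K$, the flow (1) is the unique Lipschitz solution of*

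$$\dot u+\dot{\hat u}\in-F(u)-N_{\mathcal K}(u),\qquad \rho\dot{\hat u}=u-\hat u .$$

*Its speed $|\dot U|$, taken as a right derivative, is nonincreasing. Any two solutions $U,U'$ satisfy*

$$\tfrac{d}{dt}\tfrac12|U-U'|^2\le-\tfrac1\rho|(u-\hat u)-(u'-\hat u')|^2. \tag{2}$$

*The undamped flow $\dot u\in-F(u)-N_{\mathcal K}(u)$ is also well posed and nonexpansive, with nonincreasing speed.*

We also use Hoffman's bound [17]. The distance to a nonempty rational polyhedron is at most a constant times the largest constraint violation. By Cramer's rule, the logarithm of this constant is polynomial in the dimension and in the bit size of the largest row, whatever the number of rows.

The next result records what can be computed.

**Proposition 2.** *For a C-RL instance, $u(t)$ converges to some $u^\infty=(\lambda^\infty,\mu^\infty,v^\infty)\in\mathcal K^*$. This limit can be approximated within $2^{-k}$ in space polynomial in $k$ and the input size. A point within $\operatorname{dist}(u(0),\mathcal K^*)$ of it can be found in polynomial time.*

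*Proof:* See Appendix A.

## III. Key Insight from Multiscale Saddle Flows

We begin with an informal example. For the program $\max\{\omega X:\omega X\le0\}$ with multiplier $Y$, the undamped flow from the origin is

$$X=\sin\omega t,\qquad Y=1-\cos\omega t.$$

Add a variable $w$ that earns no reward and must satisfy $w\ge\varphi(X)$. If this constraint is enforced quickly and $w$ is easy to move, then $w$ rises to the maximum of $\varphi$ along the oscillation. If it is enforced by a slow multiplier, only the average of $\varphi$ matters. We will alternate these two effects along a chain of inequalities.

First we separate the constraints that are enforced quickly from the others. Let

$$\ell(x,y)=c^Tx+y^T(b-Bx),\qquad \mathcal P=\{x:Ax\le a\},\qquad a,b\ge0 .$$

With $p=(x,y)$, $\mathcal Z=\mathcal P\times\{y\ge0\}$ and $G=(-\nabla_x\ell,\nabla_y\ell)$, define the *reduced flow*

$$\dot p\in-G(p)-N_{\mathcal Z}(p),\qquad p(0)=0. \tag{3}$$

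It describes the slow motion of (1) on the linear program

$$\max_x\ \varepsilon c^Tx\quad\text{s.t.}\quad \varepsilon Bx\le\varepsilon b,\quad Ax\le a. \tag{4}$$

For (4), the state is $u=(x,y,\nu)$, with $x$ free and multipliers $y,\nu\ge0$.

**Lemma 3.** *Given the data above and positive rationals $T,R,\delta,\rho$, one can compute in polynomial time an $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, the flow (1) for (4), started at the origin, satisfies*

$$|u(t)-(p(\varepsilon t/2),0)|\le\delta\qquad(t\le2T/\varepsilon), \tag{5}$$

$$|u(t)-(p_*,0)|\le|p(T)-p_*|+\delta\qquad(t\ge2T/\varepsilon), \tag{6}$$

*for every rest point $p_*$ of (3) with $|p_*|\le R$.*

*Proof:* See Appendix B.

We may also assign a *mass* to each variable. For a positive diagonal $M$ with rational square root, the flow $M\dot p\in-G(p)-N_{\mathcal Z}(p)$ has the form (3) in the coordinates $M^{1/2}p$. We write $\|p\|=|M^{1/2}p|$.

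The reduction starts from the following game. A formula has $m$ clauses, each on three distinct variables among $\chi_1,\dots,\chi_n\in\{\pm1\}$, with $n\ge4$ even. The variables are set in order. A player sets the odd ones, and fair coins set the even ones.

**Theorem 4** (Condon, Feigenbaum, Lund, and Shor [14]). *There is a rational constant $c_0\in(0,1)$ for which it is PSPACE-hard to distinguish the following cases.*

- *YES: some strategy satisfies all clauses for all coin outcomes.*
- *NO: every strategy violates an expected fraction at least $c_0$ of the clauses.*

This is the clause form of their characterization of PSPACE by random debates checked with logarithmically many coins and constantly many queries. Unused variables can be inserted to make the moves alternate.

Let $d_i$ be the number of clauses containing variable $i$, divided by $3m$. Thus $\sum_id_i=1$. For a clause $C$ and $X\in\mathbb R^n$, define

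$$\varphi_C(X)=\frac1{3m}\max_{\chi\text{ satisfying }C}\ \sum_{i\in C}\chi_iX_i,\qquad \varphi=\sum_C\varphi_C .$$

Each $\varphi_C$ is nonnegative and is a maximum of seven linear forms. Moreover,

$$\varphi(X)=\sum_id_i|X_i|-\frac2{3m}\sum_{C\text{ violated by }\operatorname{sign}X}\ \min_{i\in C}|X_i|, \tag{7}$$

$$|\varphi(X)-\varphi(X')|\le\sum_id_i|X_i-X_i'|\le\Big(\sum_id_i|X_i-X_i'|^2\Big)^{1/2}. \tag{8}$$

Fix the absolute constants

$$\beta=c_0^2/20,\qquad \theta=\beta/100,\qquad T=9\theta^{-3}.$$

Put $\Phi^*=\sum_{i\text{ odd}}d_i+\frac2\pi\sum_{i\text{ even}}d_i$, and choose a rational $b_0>0$ within $\theta$ of $\Phi^*-\beta$. Choose powers of two $\sigma_i$ with $d_i+1/n\le\sigma_i^2\le4(d_i+1/n)$, so that $\sum_i\sigma_i^2\le8$. Finally, let $\Lambda$ be a large integer and set $\omega_i=\Lambda^{2i-1}$.

The variables of the construction are as follows.

| Variable | Role | Mass |
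|---|---|---|
| $X_i$ (primal), $Y_i$ (dual), $1\le i\le n$ | oscillators | $\sigma_i^2$ |
| $z_j$, $1\le j<n$ (primal for even $j$, dual for odd $j$) | chain | $\Lambda^{-2j}$ |
| $z_C$ (primal) | clause values | $\Lambda^{-2n}$ |
| $w$ (primal) | recorder | $\theta^2$ |
| $\tau$ (primal) | clock | $1$ |

With the abbreviations $z_0=w+\tau+b_0$ and $z_n=\sum_Cz_C$, let

$$\ell=\tau+\sum_i\sigma_i^2\omega_i(1-Y_i)X_i+\sum_{j\text{ odd}}z_j(z_{j-1}-z_{j+1}), \tag{9}$$

$$\mathcal P=\{\tau\le T,\ \ z_2,z_4,\dots,z_{n-2}\ge0,\ \ z_C\ge\varphi_C(X)\text{ for all }C\}.$$

The odd $z_j$ are the multipliers of the chain $z_0\ge z_2\ge\dots\ge z_n$. The clock eventually disconnects the recorder from this chain.

The program itself is trivial to solve. For $\zeta\ge-T$, let $p_*(\zeta)$ have $w=\zeta$, $\tau=T$, every $Y_i=1$, and all other variables zero. At this point $-G$ vanishes except in the $\tau$ coordinate, where it is positive, and the $z_1$ coordinate, where it is negative. Hence $p_*(\zeta)$ is a rest point. In particular,

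$$\|p(t)-p_*(0)\|\le\|p_*(0)\|\le T+3. \tag{10}$$

The following theorem shows that the recorder detects the value of the game.

**Theorem 5.** *For a suitable $\Lambda=2^{\mathrm{poly}(n+m)}$, the reduced flow of (9) satisfies $0\le w(t)\le2\beta+3\theta$ on $[0,T]$ and $\|p(T)-p_*(w(T))\|\le3$. Moreover,*

$$w(T)\ge\beta-6\theta\ \text{ in the YES case},\qquad w(T)\le\theta\ \text{ in the NO case}.$$

*Proof:* See Appendix C.

## IV. Policy Selection for C-RL

We now transfer Theorem 5 to the C-RL dynamics. Let $\pi^\infty$ be the policy of $\lambda^\infty$.

**Theorem 6.** *Fix rationals $\rho>0$ and $\gamma\in(0,1)$. From a game as in Theorem 4, one can construct in polynomial time a C-RL instance with actions $\{+,-\}$ and $\psi=1/4$, together with a set $\mathcal S_1$ of states that has occupancy $1/2$ under every policy. For all $s\in\mathcal S_1$,*

$$\pi^\infty(+|s)\ge0.72\ \text{ in the YES case},\qquad |\pi^\infty(+|s)-\tfrac12|\le0.005\ \text{ in the NO case}.$$

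*Both of the following tasks are PSPACE-hard:*

*(a) approximating $\lambda^\infty$ within total variation distance $1/20$;*

*(b) approximating $\lambda^\infty$ within Euclidean distance $c_1\operatorname{dist}(u(0),\mathcal K^*)$, where $c_1>0$ is an absolute constant.*

By Proposition 2, distinguishing the two cases is PSPACE-complete, and (b) becomes easy when $c_1$ is replaced by $1$.

*Proof:* **Step 1: the linear program.** Absorb the masses of (9) into the coordinates, so that one primal coordinate is $x_1=\theta w$. Scale the rows of $Ax\le a$ to have entries of modulus at most one. Apply Lemma 3 with $R=2T+7$ and $\delta=\theta^2/2$.

Write (4) as $\max\{\varepsilon c^Tx:Kx\le\kappa\}$, with $N$ variables and $I$ rows. Take $\varepsilon$ small enough that all its data have modulus at most one. Denote its flow by $u_\varepsilon=(x,y,\nu)$ and put $w_\varepsilon=x_1/\theta$. By (5), (6) and (10), $|u_\varepsilon(t)|\le R$ for all $t$.

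For $t\ge2T/\varepsilon$, apply (6) to the two rest points $p_*(w(T)\pm T)$. Theorem 5 gives

$$\theta\,|w_\varepsilon(t)-w(T)\mp T|\le\sqrt{\theta^2T^2+9}+\delta\le\theta T+\theta^2 .$$

The two inequalities together yield $|w_\varepsilon(t)-w(T)|\le\theta$. Combining this with (5), we have $|w_\varepsilon(t)|\le W:=2.04\beta$ at all times. For all large $t$,

$$w_\varepsilon(t)\ge0.93\beta\ \text{ (YES)},\qquad |w_\varepsilon(t)|\le0.02\beta\ \text{ (NO)}. \tag{11}$$

**Step 2: the instance.** Choose an integer $k=O(N+I)$ such that $\eta=1/(4k\theta W)$ satisfies $\eta R\le1/(8(N+I))$. The states are:

- a set $\mathcal S_1$ of $2k^2$ states representing $x_1$, with total $q$-mass $1/2$;
- two states for each other variable, with total mass $1/4$;
- one state $s_0$, with mass $1/4$.

The distribution $q$ is uniform within each group, and $P(\cdot|s,\pm)=q$ for all $s$. Every policy therefore has state marginal $q$. The initial policy plays $+$ at $s_0$ and is uniform elsewhere.

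Define a linear isometry $E$ by $(Ex)(s,\pm)=\pm x_1/(2k)$ on $\mathcal S_1$, by $(Ex)(s,\pm)=\pm x_j/2$ on the two states of $x_j$, and by zero at $s_0$. Let $K_i$ be row $i$ of $K$. Away from $s_0$, set

$$r=\tfrac12+\eta\varepsilon Ec,\qquad g^i=-EK_i^T .$$

At $s_0$, action $+$ has $r=1/2$ and all $g^i=0$, while action $-$ has $r=0$ and all $g^i=1$. Put $h^i=-\eta\kappa_i\le0$. The rewards lie in the required ranges. Switching the initial policy to $-$ at $s_0$ gives every constraint the value $1/4$, so Assumption 1 holds with $\psi=1/4$.

**Step 3: the trajectory.** We claim that the C-RL flow is exactly

$$\lambda=\lambda^0+\eta Ex,\qquad \mu=\eta(y,\nu),\qquad v=0,$$

with the same formulas for the virtual variables. On $\mathcal S_1$ this reads

$$\lambda(s,\pm)=q(s)\Big(\frac12\pm\frac{w_\varepsilon}{2W}\Big). \tag{12}$$

The bound $|w_\varepsilon|\le W$ and the choice of $\eta$ give $\lambda\in\Delta$ and $\|\mu\|_1\le1/2$. Since $\lambda$ has state marginal $q$, we have $\nabla_vL=0$. Also,

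$$-\nabla_\mu L=\eta(Kx-\kappa),$$

$$\nabla_\lambda L=\eta E\big(\varepsilon c-K^T(y,\nu)\big)+\Big[\tfrac12\mathbf 1-\big(\tfrac12-\|\mu\|_1\big)\mathbf e_{(s_0,-)}\Big].$$

The bracket lies in $N_\Delta(\lambda)$ because $\lambda(s_0,-)=0$. The normal cone of the orthant at $\mu$ is contained in $N_{\mathcal U}(\mu)$. The proposed trajectory thus solves the inclusion in Lemma 1, and uniqueness proves the claim.

**Step 4: the gap.** Equations (11) and (12) give the stated bounds on $\pi^\infty$. The mass $\lambda^\infty(\mathcal S_1\times\{+\})$ is at least $0.36$ in the YES case and at most $0.2525$ in the NO case. The gap exceeds $2/20$, which proves (a).

For (b), note that $\operatorname{dist}(u(0),\mathcal K^*)\le|u(0)-u^\infty|\le\eta R$. The component of $\lambda-\lambda^0$ along the unit vector $E\mathbf e_1$ is $\eta\theta w_\varepsilon$. By (11), its limiting ranges in the two cases are $0.91\eta\theta\beta$ apart. Hence $c_1=\theta\beta/(3R)$ suffices. ∎

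## V. Stochastic Approximation for C-RL

The instances above have exponentially small coefficients, so sampling noise might be expected to erase the computation. We show that it survives with polynomially small initial step sizes.

Let $H(U)=\big(-F(u)-(u-\hat u)/\rho,\ (u-\hat u)/\rho\big)$. The model-free algorithm of [2], with the step size applied in every update, has the form

$$U^{j+1}=\Psi_{\mathcal K\times\mathcal K}\big[U^j+\alpha_j\hat H^j\big],\qquad \mathbf E[\hat H^j\mid\text{past}]=H(U^j),\qquad U^0=U(0). \tag{13}$$

Let $\Gamma$ bound both $|H|$ on $\mathcal K\times\mathcal K$ and $|\hat H^j|$. The argument in [2] uses an asymptotically stable equilibrium, which is unavailable when saddle points are not unique. We compare the iterates with the flow directly, as is standard for monotone evolutions [18].

**Theorem 7.** *Suppose $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$. Then $u^j$ converges almost surely to a saddle point $\tilde u$, and*

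$$\mathbf E|\tilde u-u^\infty|^2\le\Gamma^2\sum_j\alpha_j^2 .$$

*Consider uniform state-action sampling and $\alpha_j=1/(j+j_0)$, with $j_0$ a suitable polynomial in the instance size. It is PSPACE-hard to find a measure that, with probability at least $1/2$, lies within total variation distance $1/20$ of the limit $\tilde\lambda$.*

*Proof:* Let $t_j=\sum_{i<j}\alpha_i$, and let $U(\cdot)$ be any solution of (1). Since $-H$ is monotone,

$$\tfrac d{dt}\tfrac12|U(t)-U^j|^2\le\langle H(U^j),U(t)-U^j\rangle .$$

Integrating over $[t_j,t_{j+1}]$ and using $|\dot U|\le\Gamma$ gives

$$|U(t_{j+1})-U^j|^2\le|U(t_j)-U^j|^2+2\alpha_j\langle H(U^j),U(t_{j+1})-U^j\rangle+\alpha_j^2\Gamma^2 .$$

Nonexpansiveness of the projection in (13) produces the same inner product with the opposite sign. Therefore

$$\mathbf E\big[|U^{j+1}-U(t_{j+1})|^2\mid\text{past}\big]\le|U^j-U(t_j)|^2+2\alpha_j^2\Gamma^2. \tag{14}$$

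Apply (14) to the flow restarted from $U^k$ at time $t_k$, which converges by Appendix A. By the maximal inequality for nonnegative supermartingales, all limit points of $(U^j)$ lie within $\delta$ of one equilibrium with probability at least $1-2\Gamma^2\delta^{-2}\sum_{j\ge k}\alpha_j^2$. Letting $k\to\infty$ and then $\delta\to0$ proves almost sure convergence. Summing (14) from $j=0$ and applying Fatou's lemma proves the mean-square bound.

In Theorem 6 the parameters $\rho,\gamma,\psi$ are fixed, so $\Gamma$ is polynomial in the numbers of states and constraints. By Markov's inequality, a polynomial $j_0$ puts $\tilde\lambda$ within total variation distance $0.002$ of $\lambda^\infty$ with probability $0.99$. A measure as in the statement is then within $0.052$ of $\lambda^\infty$. This still separates $0.36$ from $0.2525$. ∎

## VI. Comparison with Other Dynamics

The virtual variables are not the source of the hardness. For the program $\max\{c^Tx:Kx\le\kappa\}$, the primal-dual hybrid gradient method [19] is

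$$x^{j+1}=x^j+\alpha(c-K^T\mu^j),\qquad \mu^{j+1}=\big[\mu^j+\alpha(K(2x^{j+1}-x^j)-\kappa)\big]_+ . \tag{15}$$

**Proposition 8.** *Fix a rational $\alpha\in(0,1/2]$. Consider solvable linear programs in which $K$ has operator norm at most one, and start (15) at the origin. Approximating the limit within $c_1$ times the initial distance to the saddle set is PSPACE-hard.*

*Proof:* See Appendix D.

Gradient flows behave differently. Let $x(t)$ be the subgradient flow of a closed convex function $f$ with minimizer $x^*$, and let $x_j$ be the proximal iterates with steps $h_j$. The estimate of [20] gives

$$|x(h_1+\dots+h_j)-x_j|^2\le\sum_{i\le j}h_i\big(f(x_{i-1})-f(x_i)\big).$$

Take $h_{i+1}=(1+\delta)h_i$, sum by parts, and use the standard bound $\sum_ih_i(f(x_i)-f(x^*))\le\frac12|x_0-x^*|^2$. The right side is then at most

$$h_1\big(f(x_0)-f(x^*)\big)+\tfrac\delta2|x_0-x^*|^2 .$$

Thus polynomially many proximal steps follow a convex gradient flow for exponential time at any constant relative accuracy. Theorem 6 rules out such a shortcut for saddle flows unless P = PSPACE.

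## VII. Conclusion

Dissipative saddle flow dynamics converge to an optimal occupancy measure, but predicting which one is PSPACE-complete even at constant accuracy. The hardness persists under sampling noise. It is a worst-case result: the instances are exponentially ill-conditioned, and their number of constraints grows with the input. We leave open the case of a fixed number of constraints and the best value of $c_1$.

## Appendix

### A. Proof of Proposition 2

Here $C$ denotes computable bounds of the form $2^{\mathrm{poly}}$ in the input size. The argument applies to any initial point in $\mathcal K\times\mathcal K$.

Taking $U'$ to be an equilibrium in (2) gives $\int_0^\infty|\dot{\hat u}|^2\le C$. Next take $U'=U(\cdot+h)$, divide by $h^2$, and let $h\to0$. Fatou's lemma gives $\int_0^\infty|\dot u-\dot{\hat u}|^2\le C$. Since the speed is nonincreasing, $|\dot U(t)|\le C/\sqrt t$.

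For $p\in\mathcal K$, skew symmetry and Lemma 1 give

$$\langle F(p),u-p\rangle=\langle F(u),u-p\rangle\le-\langle\dot u+\dot{\hat u},u-p\rangle\le C/\sqrt t .$$

The left side is affine in each of $u$ and $p$. Hence $\mathcal K^*$ is cut out of $\mathcal K$ by the inequalities $\langle F(p),u-p\rangle\le0$ over the vertices $p$ of $\mathcal K$. Hoffman's bound, together with $|u-\hat u|=\rho|\dot{\hat u}|$, puts $U(t)$ within $C/\sqrt t$ of an equilibrium. By (2) it stays in that ball. So $U$ converges to an equilibrium, and $|u(t)-u^\infty|\le C/\sqrt t$.

To compute the limit, run (13) without noise and with constant step $\alpha$. Round the argument of each projection to multiples of $\alpha^2$, so that the iterates keep polynomial bit size. Rounding adds at most $C\alpha^2$ to (14), and the squared error at time $t$ is at most $C\alpha t$. It suffices to take $t$ and $1/\alpha$ exponential in a polynomial of $k$ and the input size. The computation uses polynomial space.

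Finally, linear programming duality represents $\mathcal K^*$ as the projection of a polyhedron of polynomial size. The saddle point nearest to $u(0)$ is therefore found by convex quadratic programming. By (2), it is within $\operatorname{dist}(u(0),\mathcal K^*)$ of $u^\infty$. ∎

### B. Proof of Lemma 3

Here $C$ denotes computable bounds $2^{\mathrm{poly}}$ that do not depend on $\varepsilon$. The saddle operator of (4) is

$$F(u)=(\varepsilon G(x,y),0)+(A^T\nu,\,0,\,a-Ax).$$

Since $a\ge0$, the initial speed is at most $\varepsilon|G(0)|$. By Lemma 1 this bound holds at all times. Using $\dot\nu+\dot{\hat\nu}\ge Ax-a$ and Hoffman's bound, we obtain

$$|u-\hat u|\le C\varepsilon,\qquad \operatorname{dist}((x,y),\mathcal Z)\le C\varepsilon. \tag{16}$$

Let $p=(\bar x,\bar y)$ be the reduced flow at time $\varepsilon t/2\le T$, let $\dot p$ be its derivative in its own time, and put $\bar u=(p,0)$. Then $|\dot p|,|G(p)|\le C$, and

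$$\langle F(u),u-\bar u\rangle=\varepsilon\langle G(p),(x,y)-p\rangle+\nu^T(a-A\bar x).$$

The last term is nonnegative. For $D=\frac12|u-\bar u|^2+\frac12|\hat u-\bar u|^2$, it follows that

$$\dot D\le\varepsilon\langle-G(p)-\dot p,\,(x,y)-p\rangle+\tfrac\varepsilon2|\dot p|\,|u-\hat u|\le C\varepsilon^2 .$$

The second inequality uses $-G(p)-\dot p\in N_{\mathcal Z}(p)$ and (16). Thus $|u-\bar u|\le C\sqrt\varepsilon$ for $t\le2T/\varepsilon$.

Now let $p_*$ be a rest point with $|p_*|\le R$. Then $\nabla_x\ell(p_*)=A^T\nu_*$ for some $\nu_*\ge0$ supported on linearly independent active rows, so $|\nu_*|\le C$. The point $(p_*,\varepsilon\nu_*)$ is a saddle point of (4). Applying (2) and (16) from time $2T/\varepsilon$ gives (6) with $C\sqrt\varepsilon$ in place of $\delta$. Choose $\varepsilon_0\le1$ with $C\sqrt{\varepsilon_0}\le\delta$. ∎

### C. Proof of Theorem 5

In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}(n+m)}$ that do not depend on $\Lambda$. Every requirement that $\Lambda$ be large is therefore met by some $\Lambda=2^{\mathrm{poly}(n+m)}$.

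Put $\bar X_i(t)=\sin\omega_it$. Let $\mathbf E_i$ denote averaging over $X_i=\sin\vartheta$ with $\vartheta$ uniform on $[0,2\pi]$, and let $\mathbf E=\mathbf E_1\cdots\mathbf E_n$.

**Step 1: bounds on the chain.** The product structure of $\mathcal Z$ gives, almost everywhere,

$$\theta^2\dot w=z_1,\qquad \Lambda^{-2j}\dot z_j=\Pi_{\mathbb R_+}[z_j,\,z_{j+1}-z_{j-1}]\quad(1\le j<n),$$

and $\dot\tau=1+z_1$ until $\tau$ reaches $T$, where it remains. Thus $w$ and $z_0$ are nondecreasing, and $z_0,\dots,z_n\ge0$. For $1\le j<n$,

$$\Lambda^{-2j}\dot z_j\ge z_{j+1}-z_{j-1},\qquad \Lambda^{-2j}|\dot z_j|\le z_{j+1}+z_{j-1}. \tag{17}$$

By (10), $z_j=O(\Lambda^j)$. In particular, $\int_0^Tz_0=O(1)$ and $\int_0^Tz_1=\theta^2w(T)=O(1)$. Integrating the first inequality in (17) gives

$$\int_0^Tz_{j+1}\le\int_0^Tz_{j-1}+O(\Lambda^{-j}).$$

Induction and the second inequality in (17) now yield

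$$\int_0^Tz_j=O(1)\quad(0\le j\le n),\qquad \int_0^T|\dot z_j|=O(\Lambda^{2j})\quad(0\le j<n). \tag{18}$$

For $j=0$, the last bound follows from monotonicity.

**Step 2: averaging.** Let $0\le j<n$. Suppose $h:[-1,1]^{j+1}\to\mathbb R$ has supremum norm and Lipschitz constant $O(1)$, and $\mathbf E_{j+1}h=0$. We claim that, for $t\le T$,

$$\int_0^tz_j\,h(\bar X)=O(1/\Lambda),\qquad \int_0^th(\bar X)=O(1/\Lambda). \tag{19}$$

On each period of oscillator $j+1$, freeze the first $j$ arguments of $h$ at the start of the period. This changes $h(\bar X)$ by $O(\Lambda^{-2})$ uniformly, which contributes $O(\Lambda^{-2})$ by (18). The frozen function has zero integral over each period, so its primitive is $O(\Lambda^{-2j-1})$. Integration by parts and (18) prove (19).

**Step 3: the value of the game.** Set $\Phi_n=\varphi$ on $[-1,1]^n$, and define backwards

$$\Phi_{j-1}=\max_{X_j\in[-1,1]}\Phi_j\quad(j\text{ odd}),\qquad \Phi_{j-1}=\mathbf E_j\Phi_j\quad(j\text{ even}).$$

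Each $\Phi_j$ is a convex function of $X_1,\dots,X_j$ with values in $[0,1]$, and is 1-Lipschitz in the maximum norm. By (7), $\Phi_0\le\Phi^*$.

Consider the NO case. By convexity, every maximizer can be taken in $\{\pm1\}$. Conditional on the moduli of the even coordinates, their signs are fair coins, and the maximizers form a strategy for the game. The expected fraction of violated clauses is therefore at least $c_0$.

Since $\Pr(|\sin\vartheta|\le s)\le s$, the expected fraction of clauses with $\min_{i\in C}|X_i|\le c_0/6$ is at most $c_0/2$. Hence (7) gives

$$\Phi_0\le\Phi^*-\frac23\cdot\frac{c_0}2\cdot\frac{c_0}6=\Phi^*-\frac{c_0^2}{18}\le b_0 .$$

Thus $\bar w:=\max(\Phi_0-b_0,0)$ is zero in the NO case and at most $\beta+\theta$ in both cases.

**Step 4: the upper bound.** Define a curve $\bar p(t)\in\mathcal Z$ on $[0,T]$ with coordinates $\bar X$, $\bar w$, and

$$\bar Y_i=1-\cos\omega_it,\qquad \bar\tau=t,\qquad \bar z_C=\varphi_C(\bar X).$$

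For $1\le j<n$, take $\bar z_j=\Phi_j(\bar X)$ if $j$ is even and $\bar z_j=0$ if $j$ is odd. Then $\bar z_0\ge\Phi_0$ and $\bar z_n=\Phi_n(\bar X)$. Skew symmetry and the normal cone inequality give

$$\tfrac d{dt}\tfrac12\|p-\bar p\|^2\le\langle-G(\bar p)-M\dot{\bar p},\,p-\bar p\rangle .$$

We bound the integral of the right side coordinate by coordinate.

- The $X$, $Y$, $w$ and $\tau$ components of $-G(\bar p)-M\dot{\bar p}$ vanish.
- For even $j$, the $z_j$ component has modulus at most $\Lambda^{-2j}\omega_j=1/\Lambda$. The same bound holds for each $z_C$. By (18) and $0\le z_C\le z_n$, these terms contribute $O(1/\Lambda)$.
- For odd $j$, the term is $z_j(\bar z_{j+1}-\bar z_{j-1})$. Since $\Phi_{j-1}\ge\Phi_j$, it is at most $z_j(\Phi_{j+1}-\Phi_j)(\bar X)$. The integral of this bound is $O(1/\Lambda)$ by (19).

Also $\|\bar p(0)\|^2=\theta^2\bar w^2+O(1/\Lambda)$. For large $\Lambda$ we conclude that

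$$\|p(t)-\bar p(t)\|\le\theta\bar w+\theta^2\le\theta\qquad(t\le T). \tag{20}$$

The recorder has mass $\theta^2$, so $w\le2\bar w+\theta$. This proves $w\le2\beta+3\theta$ in both cases and $w\le\theta$ in the NO case. Omitting the recorder coordinate, the triangle inequality also gives

$$\|p(T)-p_*(w(T))\|\le\theta+\|\bar p(T)-p_*(\bar w)\|\le\theta+\sqrt{8+O(1/\Lambda)}\le3 .$$

Finally, (8) and (20) imply

$$z_n(t)\ge\varphi(\bar X(t))-\theta,\qquad \tau(t)\le t+\theta. \tag{21}$$

**Step 5: the lower bound.** In the YES case, fix a winning strategy. We build Lipschitz test functions from it. Define $e_i:[-1,1]\to\mathbb R_+$ as follows.

- For even $i$, let $e_i(s)$ be $\frac12+\frac s{2\theta}$ clipped to $[0,1]$. Then $e_i(s)+e_i(-s)=1$.
- For odd $i$, let $e_i(s)$ be the multiple of $\max(s-1+\theta,0)$ for which $\mathbf E_ie_i(\pm X_i)=1$.

Set

$$f_j(X)=\sum_{\chi_1,\dots,\chi_j}\ \prod_{i\le j}e_i(\chi_iX_i),$$

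where the sum runs over partial plays consistent with the strategy. These functions are nonnegative, with supremum norm and Lipschitz constant $O(1)$. They satisfy $\mathbf E_1f_1=1$. For odd $j$ they satisfy $f_{j+1}=f_j$ and, when $j<n-1$, $\mathbf E_{j+2}f_{j+2}=f_j$.

The summands of $f_n=f_{n-1}$ form the joint density of a pair $(X,\chi)$ generated in order. At odd $i$, the strategy chooses $\chi_i$, and $X_i$ is drawn so that $\chi_iX_i\ge1-\theta$. At even $i$, we draw $X_i=\sin\vartheta$ and choose $\chi_i=\pm1$ with probability $e_i(\pm X_i)$. In that case $\chi_iX_i$ has mean at least $2/\pi-\theta$.

The resulting $\chi$ satisfies every clause, so $\varphi(X)\ge\sum_id_i\chi_iX_i$. Consequently,

$$\mathbf Ef_{n-1}=1,\qquad \mathbf E[f_{n-1}\varphi]\ge\Phi^*-\theta. \tag{22}$$

Now evaluate each $f_j$ along $\bar X(t)$, and take all integrals over $[0,\theta]$. For odd $j$, multiply the first inequality in (17) by $f_j$ and integrate by parts. Since $\frac d{dt}f_j=O(\Lambda^{2j-1})$ and $z_j=O(\Lambda^j)$, (18) gives

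$$\int f_jz_{j-1}\ge\int f_jz_{j+1}-O(1/\Lambda).$$

By (19), we also have

$$\int z_0=\int f_1z_0+O(1/\Lambda),\qquad \int f_jz_{j+1}=\int f_{j+2}z_{j+1}+O(1/\Lambda)$$

for odd $j<n-1$. Alternating these relations along the chain and then using (21),

$$\int z_0\ge\int f_{n-1}\cdot(\varphi(\bar X)-\theta)-O(1/\Lambda).$$

Write $f_{n-1}(\varphi-\theta)$ as its mean plus the $n$ differences of its successive averages over $X_n,\dots,X_1$. The second estimate in (19) applies to each difference. With (22), this gives

$$\int z_0\ge\theta(\Phi^*-2\theta)-O(1/\Lambda).$$

Since $z_0$ is nondecreasing, $z_0(\theta)\ge\Phi^*-3\theta$ for large $\Lambda$. Using $\tau(\theta)\le2\theta$ and $b_0\le\Phi^*-\beta+\theta$, we obtain $w(T)\ge w(\theta)\ge\beta-6\theta$. ∎

### D. Proof of Proposition 8

Apply (15) to the program (4) built from (9). Scale the rows of $Ax\le a$, and take $\varepsilon$ small, so that $K$ has norm at most one. We prove (5) and (6) for $u^j=(x^j,y^j,\nu^j)$ with reduced time $s_j=\alpha\varepsilon j$. Step 1 of the proof of Theorem 6 then gives (11) and $|u^j|\le R$, which suffices. Here $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ independent of $\varepsilon$.

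The iteration is the proximal point method in the metric

$$Q=\begin{pmatrix}\mathrm{Id}&-\alpha K^T\\-\alpha K&\mathrm{Id}\end{pmatrix},$$

whose eigenvalues lie in $[1/2,3/2]$; see [21]. It converges and is nonexpansive in this metric. The iterates are thus $O(1)$, and every step is $O(\varepsilon)$ because the first one is.

The updates now give $A^T\nu^j=O(\varepsilon)$ and $Ax^j-a\le O(\varepsilon)$. They also give $(Ax^j-a)_i=O(\varepsilon)$ whenever $\nu_i^j>0$. The polyhedron $\mathcal P$ has a strictly feasible point $\tilde x$: take $X=0$, $w=\tau=0$, and all primal $z$ variables equal to one. Since

$$(\nu^j)^T(a-A\tilde x)=(\nu^j)^T(a-Ax^j)+(A^T\nu^j)^T(x^j-\tilde x)=O(\varepsilon),$$

we have $\nu^j=O(\varepsilon)$.

Put $p^j=(x^j,y^j)$ and $D_j(p)=\frac12|u^j-(p,0)|_Q^2$. For $p=O(1)$, the function $D_j(p)-\frac12|p^j-p|^2$ and its gradient are $O(\varepsilon)$. For $p\in\mathcal Z$, the proximal inequality gives

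$$D_{j+1}(p)\le D_j(p)-\alpha\varepsilon\langle G(p),p^{j+1}-p\rangle .$$

Since $\operatorname{dist}(p^{j+1},\mathcal Z)=O(\varepsilon)$, the reduced flow satisfies

$$\tfrac d{ds}D_{j+1}(p(s))\le\langle G(p(s)),p^{j+1}-p(s)\rangle+O(\varepsilon).$$

Integrate over $[s_j,s_{j+1}]$ and add the proximal inequality at $p=p(s_j)$. This yields

$$D_{j+1}(p(s_{j+1}))\le D_j(p(s_j))+O(\varepsilon^2).$$

Summing over $O(1/\varepsilon)$ steps proves (5). Nonexpansiveness relative to the saddle point $(p_*,\varepsilon\nu_*)$ of Appendix B proves (6). ∎
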